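\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Suf}{\mathbf{Suf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fB}{f_A^{\mathrm{Bayes}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{On Bounding the Group Sufficiency Gap:\\ A Short Proof with the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shui et al.\ (2022) proved that the group sufficiency gap of any predictor is at most four times its $L^1$ distance to the group Bayes predictor. We give a proof that consists of one identity and one inequality. The predictor cancels from the two conditional expectations that define the gap, and only two averages of its error remain. The argument needs no auxiliary lemma and no extra assumption. It lowers the constant from $4$ to $2$, which we show is optimal. As a separate complement, we prove the generalization bound of the same paper for failure probabilities $\delta\le 2-\sqrt2$, and show that it can fail for $\delta$ close to $1$.
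\end{abstract}

\section{Introduction}
Risk scores inform decisions in medicine, lending and hiring. A natural fairness requirement is that a score should mean the same thing for everyone: among people with a given score, the expected outcome should not depend on the subgroup. This requirement is called \emph{group sufficiency}.

Can a predictor be accurate and also nearly meet this requirement? The main theorem of Shui et al.\ \cite[Theorem 4.1]{shui} links the two goals. It bounds the average violation of group sufficiency by the distance to the group Bayes predictor $\fB=\E[Y|X,A]$:
\begin{equation}\label{eq:source}
\Suf_f\le 4\,\E\big[|f-\fB|\big].
\end{equation}
Their bilevel learning algorithm is built on this inequality. The aim of the present paper is to prove it directly. The contributions are the following.

\paragraph{A shorter proof} We prove \eqref{eq:source} for every distribution and every predictor, with $2$ in place of $4$ (Theorem~\ref{thm:main}). The whole proof is in Sec.~\ref{sec:main} and uses only basic rules of conditional expectation.

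\paragraph{The optimal constant} No constant below $2$ is possible, even for two equally likely subgroups (Proposition~\ref{prop:sharp}).

\paragraph{A complement on generalization} For completeness, Sec.~\ref{sec:gen} treats the other theorem of \cite{shui}, a PAC-Bayes bound. The main result does not depend on that section.

\section{Related Work}
\paragraph{Group sufficiency gap} The closest works are \cite{shui} and that of Liu, Simchowitz and Hardt \cite{liu}. Liu et al.\ defined the gap and bounded it by a multiple of the square root of the excess risk over $\fB$. Shui et al.\ credit that work as the inspiration for their proof of \eqref{eq:source}, which we compare with ours in Sec.~\ref{sec:main}. Later work relaxes sufficiency through $f$-divergences \cite{benger} or controls the gap by a conditional mutual information \cite{zhang}.

\paragraph{Calibration} A score is calibrated within subgroups if $\E[Y|f(X),A]=f(X)$. Such a score satisfies group sufficiency, as noted in \cite{liu}. It is also a standard consequence of Jensen's inequality that calibration error is at most the $L^1$ distance to the true conditional probability. Our proof can be read as a quantitative combination of these two facts, and its individual steps already occur inside the longer argument of \cite{shui}. The contribution is to show that the rest of that argument can be removed, and that the resulting bound is sharp. We know of no earlier statement of the optimal constant, although so elementary an inequality may have been noticed before.

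\paragraph{PAC-Bayes bounds} Sec.~\ref{sec:gen} uses a known method: a change of measure applied to the \emph{square} of a sub-Gaussian generalization gap. See Hellstr\"om and Durisi \cite{hd}, Zitouni et al.\ \cite{zitouni}, and \cite[Theorem 2.6]{wainwright} for the underlying moment bound. Our only adjustment is a shift in Markov's inequality, which recovers the constants stated in \cite{shui}.

\section{Preliminaries}
We keep the setting of \cite{shui}. An input $X\in\calX$, a label $Y\in\{0,1\}$ and a sensitive attribute $A\in\calA$ have an arbitrary joint distribution $\D$. A predictor is a measurable function $f:\calX\to[0,1]$. Inside expectations we abbreviate $f(X)$ to $f$. Relations between conditional expectations hold almost surely.

\begin{definition}[Group sufficiency gap \cite{liu}]
$\Suf_f=\E\big[\,\big|\E[Y|f]-\E[Y|f,A]\big|\,\big]$.
\end{definition}

Thus $\Suf_f=0$ exactly when learning the subgroup, in addition to the score, leaves the expected label unchanged.

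\begin{definition}[$A$-group Bayes predictor \cite{liu,shui}]
$\fB=\E[Y|X,A]$. Its restriction to subgroup $a$ is written $f_{A=a}^{\mathrm{Bayes}}$.
\end{definition}

\section{Upper bound of group sufficiency gap}\label{sec:main}

\begin{theorem}\label{thm:main}
For every distribution $\D$ and every predictor $f$,
\[
\Suf_f\le 2\,\E\big[|f-\fB|\big].
\]
In particular, if $A$ is uniform on a finite set $\calA$, then
\[
\Suf_f\le \frac{2}{|\calA|}\sum_{a}\E\big[\,|f-f_{A=a}^{\mathrm{Bayes}}|\;\big|\;A=a\big].
\]
\end{theorem}

\begin{proof}
Let $r=\fB-f$, and let $W$ be either $f$ or the pair $(f,A)$. Since $W$ is a function of $(X,A)$ and $f$ is a function of $W$, the tower rule gives
\[
\E[Y|W]=\E[\fB|W]=f+\E[r|W].
\]
Subtracting the two cases cancels $f$. By the triangle and Jensen inequalities,
\[
\Suf_f=\E\big[\,\big|\E[r|f]-\E[r|f,A]\big|\,\big]\le 2\,\E\big[|r|\big].
\]
The second claim follows by conditioning $\E[|r|]$ on $A$.
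\end{proof}

\paragraph{Comparison with the earlier proof} The argument in \cite[Appendices B and C]{shui} has four parts. (1) Two tower-rule computations show that $\fB$ itself satisfies group sufficiency. (2) A lemma replaces $Y$ by $\fB$ inside $\E[Y|f,A]$. (3) Each of $\E[Y|f]$ and $\E[Y|f,A]$ is compared with its counterpart for $\fB$, by way of $f$. (4) The two comparisons are joined using (1). When unrolled, that argument applies the triangle inequality along the path
\[
\E[Y|f]\;\to\; f\;\to\;\fB\;\to\; f\;\to\;\E[Y|f,A]
\]
and pays $\E[|r|]$ for each arrow. The trip from $f$ to $\fB$ and back is unnecessary. Our proof never conditions on $\fB$ and never uses its sufficiency. Dropping that detour accounts for both the shorter argument and the saved factor of two.

\paragraph{Tightness} The remaining factor cannot be improved. The example is given in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
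For every integer $k\ge2$ and every $c<2$, there are a distribution with $A$ uniform on $k$ subgroups and a predictor $f$ such that $\Suf_f>c\,\E[|f-\fB|]$.
\end{proposition}

\section{Generalization upper bound}\label{sec:gen}
Now let $\calA$ be finite. From each subgroup $a$ we observe $m$ samples drawn from $\D(x,y|A=a)$, and all $n=|\calA|m$ samples are independent. Let $\calL_a$ and $\hat\calL_a$ be the population and empirical binary cross-entropy risks on subgroup $a$. As in \cite{shui}, the loss is assumed to take values in $[0,L]$, with $L>0$. For distributions $Q_a$ over predictors, define
\[
\mathrm{Gen}=\frac1{|\calA|}\sum_a\E_{h\sim Q_a}\big[\calL_a(h)-\hat\calL_a(h)\big].
\]

\begin{theorem}\label{thm:gen}
Fix $\delta\in(0,1)$ and a prior $Q$ that does not depend on the samples. With probability at least $1-\delta$, simultaneously for all $(Q_a)_{a\in\calA}$,
\begin{equation}\label{eq:gen}
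\mathrm{Gen}\le \frac{L}{\sqrt n}\sqrt{\sum_a\KL(Q_a\|Q)+\log\Big(1+\frac{\sqrt2-1}{\delta}\Big)}.
\end{equation}
If $\delta\le2-\sqrt2\approx0.586$, then on the same event
\begin{equation}\label{eq:gensource}
\mathrm{Gen}\le \frac{L}{\sqrt n}\sum_a\sqrt{\KL(Q_a\|Q)}+L\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation}
\end{theorem}

\paragraph{Discussion} Inequality \eqref{eq:gensource} is stated in \cite[Theorem 5.1]{shui} for all $\delta\in(0,1)$. The proof there starts from a bound valid for a fixed parameter $\lambda$, and then uses a value of $\lambda$ that depends on the learned distributions, hence on the samples. The proof in Appendix~\ref{app:gen} has no parameter to tune. Some restriction on $\delta$ is needed, as Appendix~\ref{app:counter} shows.

\begin{proposition}\label{prop:counter}
There are a learning problem, a fixed prior and a learning rule for which \eqref{eq:gensource} fails with probability one whenever $e^{-1/40000}\le\delta<1$.
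\end{proposition}

\section{Conclusion}
The group sufficiency gap is the $L^1$ distance between two conditional averages of the single error $\fB-f$. Averaging does not increase the $L^1$ norm, so the main theorem of \cite{shui} follows at once, with the optimal constant $2$.

\section*{Discussion on Limitations}
(1) Like the original bound, Theorem~\ref{thm:main} concerns the population distribution, and it is informative only when one predictor is close to the Bayes predictors of the subgroups on average. (2) Theorem~\ref{thm:gen} does not cover a prior learned from the same samples, and we do not claim that the threshold $2-\sqrt2$ is optimal. (3) Proposition~\ref{prop:counter} concerns the general statement in \cite{shui}. It does not address the Gaussian family used in their implementation.

\appendix

\section{Optimality of the constant}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
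Let $A$ be uniform on $\{1,\dots,k\}$ and let $Y=\mathbf 1\{A=1\}$. If $A\ne1$, set $X=0$. If $A=1$, set $X=0$ with probability $\varepsilon\in(0,1)$ and $X=1$ otherwise. Take $f(x)=x$.

Since $Y$ is a function of $A$, we have $\fB=\E[Y|f,A]=Y$, and so $\E[|f-\fB|]=\varepsilon/k$. On the event $f=1$ the label is constant, so this event contributes nothing to the gap. The event $f=0$ has probability $(k-1+\varepsilon)/k$, and conditionally on it $Y$ is Bernoulli with mean $p=\varepsilon/(k-1+\varepsilon)$. Therefore
\[
\Suf_f=\frac{k-1+\varepsilon}{k}\cdot2p(1-p)=2(1-p)\,\E\big[|f-\fB|\big].
\]
As $\varepsilon\to0$, the factor $2(1-p)$ tends to $2$.
\end{proof}

\section{Proof of the generalization upper bound}\label{app:gen}
We use two textbook facts (see, e.g., \cite{alquier}).
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $Z$ has mean zero and takes values in an interval of length $b$, then $\E e^{tZ}\le e^{t^2b^2/8}$ for all real $t$.
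\item \emph{Donsker--Varadhan inequality.} For probability measures $\rho,\pi$ and a bounded measurable function $\phi$, we have $\E_\rho\phi\le\KL(\rho\|\pi)+\log\E_\pi e^{\phi}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\textbf{Step 1.} For a fixed tuple of predictors $\mathbf h=(h_a)_{a\in\calA}$, put
\[
\Delta(\mathbf h)=\frac{\sqrt n}{L|\calA|}\sum_a\big(\calL_a(h_a)-\hat\calL_a(h_a)\big).
\]
As a function of the samples $S$, this is a sum of $n$ independent centered variables, each in an interval of length $1/\sqrt n$. Hence $\E_S e^{t\Delta(\mathbf h)}\le e^{t^2/8}$. With $G$ an independent standard normal variable, Tonelli's theorem gives
\[
\E_S\, e^{\Delta(\mathbf h)^2}=\E_G\E_S\, e^{\sqrt2\,G\Delta(\mathbf h)}\le\E_G\, e^{G^2/4}=\sqrt2.
\]

\textbf{Step 2.} Let $\pi=Q^{\otimes|\calA|}$ and $M=\E_{\pi}e^{\Delta^2}$. Then $M\ge1$, and $\E_SM\le\sqrt2$ because $\pi$ does not depend on $S$. Markov's inequality for $M-1$ shows that $M\le1+(\sqrt2-1)/\delta$ with probability at least $1-\delta$. For every $\rho=\bigotimes_aQ_a$, the Jensen and Donsker--Varadhan inequalities and the additivity of $\KL$ over products give
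\[
\frac{n}{L^2}\,\mathrm{Gen}^2=(\E_\rho\Delta)^2\le\E_\rho[\Delta^2]\le\sum_a\KL(Q_a\|Q)+\log M.
\]
This proves \eqref{eq:gen}. If $\delta\le2-\sqrt2$, then $1+(\sqrt2-1)/\delta\le1/\delta$, and subadditivity of the square root yields \eqref{eq:gensource}.
\end{proof}

\section{A counterexample for $\delta$ close to one}\label{app:counter}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $|\calA|=m=L=1$. Let $Y=1$ always, and let $X\in\{0,1\}$ with $\Pr(X=1)=0.1$. For $j\in\{0,1\}$, define $g_j(x)=1$ if $x=j$ and $g_j(x)=e^{-1}$ otherwise. The cross-entropy loss of $g_j$ at $x$ is $\mathbf 1\{x\ne j\}$, so $g_0$ has risk $0.1$ and $g_1$ has risk $0.9$. We allow all distributions on $\{g_0,g_1\}$ and fix the prior $Q(g_0)=0.55$, $Q(g_1)=0.45$.

If the observed input is $1$, the learner returns the point mass at $g_1$. Then $\mathrm{Gen}=0.9$ and $\sqrt{\KL}=\sqrt{\log(20/9)}<0.895$. If the observed input is $0$, the learner returns $Q$. Then $\mathrm{Gen}=0.46-0.45=0.01$ and $\KL=0$.

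In both cases $\mathrm{Gen}>\sqrt{\KL}+0.005$. Since $\sqrt{\log(1/\delta)}\le0.005$ in the stated range of $\delta$, inequality \eqref{eq:gensource} fails on every sample.
\end{proof}

\end{document}
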